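# HOW FAST DO ERRORS IN THE TRANSITION PROBABILITIES OF A MARKOV DECISION PROCESS ACCUMULATE?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Müller compared the value functions of two Markov decision processes by means of an integral probability metric whose generator contains a multiple of one of the value functions. In his bound the one-step errors add up linearly over the horizon. We extend the comparison, on Euclidean state spaces, to metrics generated by smooth functions, although the value functions are only Lipschitz continuous. The price of the missing smoothness is paid once and not in every period. In particular, if the increments of one model depend slowly on the state, a perturbation of size $\zeta$ in the Zolotarev metric of order $m$ changes its $n$-stage value by $O((n\zeta)^{1/m})$, where the Kantorovich bound gives $O(n\zeta^{1/m})$. This order is optimal for every $m$. The increments may be large, discrete or degenerate, and no continuity is required of the perturbed model. Applications to inventory control and optimal stopping are given.

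**Key words.** Markov decision processes, Zolotarev metrics, relative entropy, sensitivity analysis.

**AMS subject classification.** Primary: 90C31, 90C40; Secondary: 60B10, 60G40, 90B05.

## 1 Introduction.

A transition law is often replaced by a simpler one with the same first few moments. Quadrature rules, scenario trees and lattice models all do this. The two laws are then very close when tested against smooth functions, and much less close when tested against Lipschitz functions. Value functions, however, acquire new kinks at every maximization. It is therefore not clear that matching moments improves the optimal value.

The basic sensitivity estimate is Theorem 4.2 of Müller (1997). It requires the value functions of one model to lie in the span of the generator of the metric. For Lipschitz value functions this leads to the Kantorovich metric, and the one-step distance is multiplied by the horizon. Bozkurt, Mahajan, Nayyar and Ouyang (2024) extend this approach to weighted norms, and Zhou, Song and Yüksel (2024) to learned models. They retain the linear accumulation. For total variation, Lobel and Parr (2024) found the exact bound for a fixed policy, which is again linear for small errors. Braverman, Gurvich and Huang (2020) and Zhang and Gurvich (2020) exploit the matching of two moments, but they need smooth solutions of an associated differential equation.

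The closest work concerns numerical schemes for controlled diffusions. The method of shaking the coefficients, due to Krylov (2000), bounds the perturbed value from above. It gives a lower bound only if the perturbed model is regular as well; see Krylov (2005) and Jakobsen, Picarelli and Reisinger (2019). Without that regularity, Barles and Jakobsen (2007) prove a lower bound for diffusions which corresponds, in our notation, to the exponent $1/(3m-2)$ in place of $1/m$.

We prove a two-sided bound for general discrete time models and every order $m$. To describe it in the simplest case, consider a controlled random walk in $\mathbb R^d$ with a $1$-Lipschitz terminal reward. Replace each transition law, in an arbitrary state-dependent way, by one at Zolotarev distance at most $\zeta$. Then

$$|V_n^P-V_n^Q|\le C(d,m)\,(n\zeta)^{1/m},$$

and only the constant can be improved. The steps need not be small, and no diffusion limit is involved. The general statement, Theorem 4.2, includes running rewards, discounting and state-dependent increments.

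The upper bound on $V_n^Q$ is an adaptation of Krylov's argument. Our contribution is the lower bound. Its proof follows a probability distribution for the offset between the two processes, and controls that distribution by a Gaussian-smoothed relative entropy. Such divergences were studied for other purposes by Goldfeld, Greenewald, Niles-Weed and Polyanskiy (2020). The update of the offset is modelled on Bayesian filtering and on the stochastic localization of Eldan (2013). Local estimates are then joined over dyadic scales, in the spirit of Whitney (1934).

Section 2 fixes the model. Section 3 introduces the metrics and proves the local estimates. Section 4 contains the comparison theorem and shows that it is sharp. Section 5 treats inventory control and optimal stopping.

## 2 The Markov Decision Model.

We write $\|f\|_L$ for the Lipschitz constant of $f$, $|\nabla^jf|$ for the operator norm of its $j$th derivative, and $B(z,R)$ for a closed ball.

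**Definition 2.1** *The model MDP(P) has state space $\mathbb R^d$ and a measurable action space $A$, all actions being admissible in all states. Its data are a transition probability $P(s,a,\cdot)$ with finite first moments, a reduced reward $r_P(s,a)$, a terminal reward $V_0$ and a discount factor $0<\beta\le1$. We assume that the value iteration holds: the value functions are finite, measurable and integrable for the transition laws, $V_0^P=V_0$, and*

$$V_{k+1}^P(s)=\sup_{a\in A}\Big\{r_P(s,a)+\beta\int P(s,a,ds')\,V_k^P(s')\Big\}.$$

Let $P_{s,a}$ be the law of the increment $s'-s$. A second model MDP(Q) always has the same $A$, $V_0$ and $\beta$. Put

$$\sigma_n:=\sum_{i=0}^{n-1}\beta^i,\qquad \eta:=\sup_{s,a}|r_P(s,a)-r_Q(s,a)|.$$

**Definition 2.2** *Let $K>0$ and $L,\kappa\ge0$. MDP(P) is $(K,L,\kappa)$-**regular** up to stage $n$ if the following conditions hold.*

*(R1) $\|V_k^P\|_L\le K$ for $0\le k\le n$.*

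*(R2) $\|r_P(\cdot,a)\|_L\le L$ for all $a$.*

*(R3) For all $s,s',a$ there are random vectors $\xi,D$ with $\xi\sim P_{s,a}$, $\xi+D\sim P_{s',a}$ and*

$$|ED|\le\kappa|s-s'|,\qquad E|D|^2\le\kappa|s-s'|^2.$$

**Remarks:** 1. If the law of the increment depends only on the action, then $\kappa=0$. Condition (R3) does not restrict the size of the increments.

2. The coupling in (R3) gives $\|V_{k+1}^P\|_L\le L+\beta\sqrt{1+3\kappa}\,\|V_k^P\|_L$. Thus $K$ can be bounded in terms of the data.

Under (R1), Theorem 4.2 of Müller (1997) for the Kantorovich metric $\zeta_1$ gives

$$|V_n^P-V_n^Q|\le\sigma_n\Big(\eta+\beta K\sup_{s,a}\zeta_1(P_{s,a},Q_{s,a})\Big).\tag{2.1}$$

This is the estimate that we improve.

## 3 Probability Metrics and Smoothed Entropy.

A class $\mathfrak V$ of functions generates the metric $\sup_{f\in\mathfrak V}|\int f\,dP-\int f\,dQ|$.

**Definition 3.1** *Let $m\ge1$ be an integer and $\varepsilon>0$. The metric $d_{m,\varepsilon}$ is generated by*

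$$\mathfrak V_{m,\varepsilon}:=\{f\in C^m(\mathbb R^d):\ |\nabla^jf|\le\varepsilon^{1-j}\text{ for }1\le j\le m\}.$$

*The **Zolotarev metric** $\zeta_m$ is generated by the Lipschitz functions $f\in C^m$ with $|\nabla^mf|\le1$.*

Restricting to Lipschitz functions can only decrease the metric of Zolotarev (1983), and it lets us work with first moments alone. From the definition and from mollification at scale $\varepsilon$,

$$d_{m,\varepsilon}\le\min\{\zeta_1,\varepsilon^{1-m}\zeta_m\},\qquad \zeta_1\le C(\varepsilon+d_{m,\varepsilon}),\qquad \zeta_1\le C\zeta_m^{1/m}.\tag{3.1}$$

Let $H(\cdot|\cdot)$ denote relative entropy. We use its joint convexity, Pinsker's inequality and

$$\int(\sqrt p-\sqrt{p'})^2\le H(p|p')\le\int (p-p')^2/p'.$$

Fix $b\ge1$. Let $\gamma$, $\rho$ and $q$ be the centered normal densities with covariance $I$, $bI$ and $(1+b)I$. For a probability measure $\nu$ with finite second moment, and a probability density $p$ whose logarithm grows at most quadratically, define

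$$p_\nu:=\gamma*\nu,\qquad \Phi(\nu):=H(p_\nu|q),\qquad \psi[p]:=\gamma*\log(p/q).$$

Then

$$\Phi(\nu)=\int\psi[p]\,d\nu+H(p_\nu|p).\tag{3.2}$$

Constants $C$ and $O(\cdot)$ may depend on $d$, $m$, $b$ and an integer $N$ introduced below. In Section 4, $N$ and $b$ become functions of $d$ and $m$.

Testing the variational formula for entropy with $|y|^2/(4(1+b))$ gives

$$\Phi(\nu)\ge\frac1{4(1+b)}\int|z|^2\,d\nu-d.\tag{3.3}$$

If the second moment of $\nu$ is bounded by a constant, then for each fixed $j\ge1$

$$C^{-1}e^{-|y|^2}\le p_\nu(y)\le1,\qquad |\nabla^j\log p_\nu(y)|\le C(1+|y|)^j.\tag{3.4}$$

The lower bound is Jensen's inequality. For the last estimate, note that $e^{|y-z|^2/2}$ has integral at most $Ce^{|y|^2}$ under $\gamma(y-z)\nu(dz)/p_\nu(y)$. The $j$th moment of $|y-z|$ under this measure, and hence $|\nabla^jp_\nu|/p_\nu$, is therefore at most $C(1+|y|)^j$. For $j=1$ compare Polyanskiy and Wu (2016).

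If a density $p$ satisfies the first pair of inequalities in (3.4), then $\psi[p]$ and its derivatives of any fixed order are bounded by $C(1+|z|^2)$.

**Definition 3.2** *For $M>1$ let $\mathcal N$ be the set of finitely supported probability measures with $\int e^{5|z|}d\nu<M$. A real measurable function $g$ **dominates** a $1$-Lipschitz function $v$ if*

$$v(x)\le\int g(x+z)\,\nu(dz)+\Phi(\nu)\qquad\text{for all }x\in\mathbb R^d,\ \nu\in\mathcal N.$$

The point mass $\nu=\delta_0$ shows that $g\ge v-\Phi(\delta_0)$. Domination also provides smooth minorants of $g$.

**Lemma 3.3** *There is $M=M(d,b)$ with the following property. If $g$ dominates $v$, then for each $x$ there is a probability density $p_x$ with $C^{-1}e^{-|y|^2}\le p_x(y)\le1$ such that*

$$f_x(y):=v(x)-\psi[p_x](y-x)\le g(y)\qquad\text{for all }y.$$

**Proof.** Let $h$ be the lower semicontinuous envelope of $g(x+\cdot)-v(x)$. Let $\iota$ be the infimum of $\int h\,d\nu+\Phi(\nu)$ over all $\nu$ with finite second moment. Then

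$$h(z)\ge-\Phi(\delta_0)-|z|,\qquad h(z)\ge\iota-\Phi(\delta_z).$$

If $\iota$ exceeds a suitable constant $C_1$, take $p_x$ centered normal with covariance $2(1+b)I$. Then $\psi[p_x](z)=|z|^2/(4(1+b))+O(1)$. The first inequality gives $h\ge-\psi[p_x]$ outside a fixed ball, and the second gives it inside.

Now let $\iota\le C_1$. By (3.3), a minimizing sequence eventually has second moments at most $C$. Lower semicontinuity gives a minimizer $\nu$. For $\nu_\tau=(1-\tau)\nu+\tau\delta_z$, minimality and (3.2) yield

$$\int(h+\psi[p_{\nu_\tau}])\,d(\delta_z-\nu)\ge0.$$

Letting $\tau\downarrow0$, we obtain $h+\psi[p_\nu]\ge\iota$ everywhere, with equality $\nu$-almost everywhere.

Since $\log p_\nu(y)+|y|^2/2$ is convex, $\gamma*\log p_\nu\ge\log p_\nu-d/2$. At points of equality we therefore have

$$\log p_\nu(z)\le C+|z|-\frac{|z|^2}{2(1+b)}.$$

A unit cube containing $z$ has $\nu$-mass at most $Cp_\nu(z)$. Hence $\int e^{5|z|}d\nu$ is bounded by a constant depending only on $d$ and $b$. Choose $M$ larger than this constant.

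Approximate $\nu$ by its empirical measures, and move their atoms slightly so that the values of $g(x+\cdot)-v(x)$ approximate those of $h$. By the law of large numbers, the resulting measures eventually lie in $\mathcal N$. Their second moments converge to that of $\nu$, and their integrals of $g(x+\cdot)-v(x)$ converge to $\int h\,d\nu$. Fatou's lemma for $-p\log p\ge0$ shows that the upper limit of their $\Phi$-values is at most $\Phi(\nu)$. Domination now gives $\iota\ge0$, so we may take $p_x=p_\nu$. □

This $M$ is used from now on.

A **configuration of size $t$** is a triple $(Z,\xi,D)$ of random vectors such that $Z\sim\nu\in\mathcal N$, $|D|\le1$, and $\xi$ is independent of $Z$ and takes finitely many values in a set of diameter at most $t$. Write

$$\lambda:=\operatorname{law}(Z+\xi+D),\qquad \nu_x:=\operatorname{law}(Z+D\mid\xi=x),\qquad \Delta:=EH(p_{\nu_\xi}|p_\nu).$$

A **splitting** is a family $(\nu'_x)$ of probability measures such that $\nu'_\xi$, translated by $\xi$, has average $\lambda$. The family $(\nu_x)$ is one example. Put

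$$\bar q(y):=Eq(y-EZ-\xi),\qquad \pi_x(y):=q(y-EZ-x)/\bar q(y),$$

$$J(\nu'):=E\int p_{\nu'_\xi}(y-\xi)\log\frac{p_{\nu'_\xi}(y-\xi)}{\pi_\xi(y)p_\lambda(y)}\,dy.$$

This is a relative entropy between two laws of a pair $(x,y)$. Its value for $(\nu_x)$ is denoted by $J$.

We have $EH(p_{\nu'_\xi}|q(\cdot-EZ))=H(p_\lambda|\bar q)+J(\nu')$. Replacing $q(\cdot-EZ)$ by $q$ adds an affine function of the mean of $\nu'_\xi$, whose expectation is the same for every splitting. Consequently

$$E\Phi(\nu_\xi)-E\Phi(\nu'_\xi)=J-J(\nu').\tag{3.5}$$

The next lemma shows that smooth weights produce a splitting which, up to small errors, is better than $(\nu_x)$.

**Lemma 3.4** *For every $N$ there are $b\ge1$ and $t_0\in(0,1)$ such that each configuration of size $t\le t_0$ admits smooth functions $k_x\ge0$ with the following properties. Their derivatives of order $0,\dots,N$ are bounded by $C$, $Ek_\xi\equiv1$, and $\int k_x\,d\lambda=1$. The splitting $(\nu'_x)$ obtained by translating $k_x\lambda$ by $-x$ satisfies*

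$$2J(\nu')\le J+C(\Delta+t^N).$$

**Proof.** Translate $Z$ and $\xi$ so that both have mean zero. Then $|\xi|\le t$. Put $R=t^{-1/2}$ and $\alpha=1/b$, and let $|f|_j$ be the norm of $f$ in $L^2(q)$ on $B(0,R+j)$. In this proof the letter $c$ denotes constants that depend only on $N$, and in particular not on $b$.

Two observations are used throughout. First, by (3.4), a shift of length at most $2Nt$ changes $q$, $\bar q$, $p_\nu$ and $p_\lambda$ by factors $1+O(\sqrt t)$ on $B(0,R+5)$. On this ball $\pi_x$ and $\bar q/q$ are also $1+O(\sqrt t)$. We take $t_0$ so small that these factors lie in $[1/2,2]$ and $2Nt_0<1$. Second, the integral of $e^{2|y|}$ over $|y|>R$, against $\lambda$ or any of these four densities, is $O(t^N)$. We call this the tail estimate.

*Step 1: a lower bound for $J$.* Set

$$u=(p_\nu/q)^{1/2},\qquad h=(p_\lambda/\bar q)^{1/2},\qquad \mathcal E=E|\xi\cdot\nabla u|_2^2.$$

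The Hellinger bound for entropy gives

$$E\int(u(y-\xi)-h(y))^2q(y-\xi)\,dy\le2(J+\Delta).$$

Let $\xi'$ be an independent copy of $\xi$, and let $T_xf=f(\cdot+x)$. It follows that $E|(T_{\xi-\xi'}-1)u|_3^2\le c(J+\Delta)$.

For $|x|\le2t$ we have, on $B(0,R+2)$,

$$x\cdot\nabla u=\sum_{j=1}^N\frac{(-1)^{j-1}}j(T_x-1)^ju+O(t^{(N+1)/2})\,u.$$

Indeed, the difference formula is exact for polynomials of degree $N$, and $|\nabla^{N+1}u|\le CR^{N+1}u$ by (3.4). Taking $x=\xi-\xi'$ gives

$$\mathcal E\le c(J+\Delta)+Ct^N.\tag{3.6}$$

*Step 2: the weights.* Define

$$e_x(y)=\frac{\rho(y-x)}{\rho(y)}=e^{\alpha x\cdot y-\alpha|x|^2/2},\qquad \bar e=Ee_\xi,\qquad w_x=(e_x-\bar e)\sum_{j=0}^{N-1}(1-\bar e)^j.$$

Then $Ew_\xi=0$. Expanding the powers gives $w_x(y)=\int e^{\alpha s\cdot y}\,\Theta_x(ds)$, where $\Theta_x$ is a signed measure on $B(0,Nt)$ of total variation at most $c$. Moreover, $E|\Theta_\xi|$ is at most $c$ times the sum of the laws of $\xi_1+\dots+\xi_j$, $1\le j\le N$, for independent copies $\xi_i$. These are centered, so

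$$E\int|s\cdot\nabla u|_2^2\,|\Theta_\xi|(ds)\le c\,\mathcal E.\tag{3.7}$$

We have $w_x\bar e=(e_x-\bar e)(1-(1-\bar e)^N)$ and $|e_x(y)-1|\le t(1+|y|)e^{t(1+|y|)}$. Also, $\gamma*(f\rho)(y)/q(y)$ is the integral of $f$ under the normal law with mean $by/(1+b)$ and covariance $bI/(1+b)$. Hence

$$\gamma*(w_x\bar e\rho)=(\pi_x-1)\bar q+O(t^{N/2})\bar q\quad\text{on }B(0,R),\qquad \int w_x\bar e\rho=O(t^N).\tag{3.8}$$

*Step 3: comparison with $\pi_x$.* Let $W_x=\gamma*(w_x\lambda)/p_\lambda$. Apply the identity

$$\gamma*(e^{\theta\cdot z}\mu(dz))(y)=e^{\theta\cdot y+|\theta|^2/2}p_\mu(y+\theta)$$

to $\mu=\lambda$ and to $\mu=\bar e\rho$. Together with (3.8) it gives, on $B(0,R)$,

$$(1+W_x-\pi_x)p_\lambda=\int e^{\alpha s\cdot y+\alpha^2|s|^2/2}\,\bar q(y+\alpha s)\,[h^2(y+\alpha s)-h^2(y)]\,\Theta_x(ds)+O(t^{N/2})p_\lambda.$$

By Cauchy–Schwarz,

$$\int_{B(0,R)}(1+W_x-\pi_x)^2p_\lambda\le c\int|(T_{\alpha s}-1)h|_0^2\,|\Theta_x|(ds)+Ct^N.$$

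Let $\lambda_0=\operatorname{law}(Z+\xi)$ and $h_0=(p_{\lambda_0}/\bar q)^{1/2}$. Convexity gives $\int(h-h_0)^2\bar q\le\Delta$. Since $h_0^2=E[\pi_\xi T_{-\xi}u^2]$ and $E\nabla\pi_\xi=0$,

$$2h_0\,s\cdot\nabla h_0=E\big[2\pi_\xi\,T_{-\xi}(u\,s\cdot\nabla u)+(s\cdot\nabla\pi_\xi)(T_{-\xi}u^2-u^2)\big].$$

Here $|\nabla\pi_x|\le t\pi_x$, and $h_0$, $u$, $T_{-\xi}u$ are comparable on $B(0,R+1)$. Thus $|s\cdot\nabla h_0|_1^2\le c(|s\cdot\nabla u|_2^2+\mathcal E)$. Also

$$|(T_{\alpha s}-1)h|_0^2\le c\alpha^2|s\cdot\nabla h_0|_1^2+c\Delta.$$

Using (3.7), we conclude that

$$E\int_{B(0,R)}(1+W_\xi-\pi_\xi)^2p_\lambda\le c\alpha^2\mathcal E+C(\Delta+t^N).\tag{3.9}$$

*Step 4: normalization.* Let a hat denote the moment generating function. For $|s|\le Nt$, the Hellinger bound between $p_\lambda$ and $p_{\lambda_0}$ gives $|\hat\lambda(\alpha s)-\hat\lambda_0(\alpha s)|\le C\sqrt\Delta$.

Put $s'=(1+\alpha)s$. Since $\int q\,\nabla(u^2)=EZ/(1+b)=0$,

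$$\frac{\hat\nu(\alpha s)}{\hat\rho(\alpha s)}-1=\int u^2(y)[q(y-s')-q(y)]\,dy=\int_0^1\!\!\int s'\cdot\nabla(u^2)(y)\,[q(y-\tau s')-q(y)]\,dy\,d\tau.$$

The two initial observations bound this in absolute value by $C\sqrt t\,|s\cdot\nabla u|_0+Ct^N$. The measures $\lambda_0$ and $\bar e\rho$ are the convolutions of $\nu$ and $\rho$ with the law of $\xi$. Integrating against $\Theta_\xi$ and using (3.7) and (3.8), we get

$$E\Big(\int w_\xi\,d\lambda\Big)^2\le Ct\,\mathcal E+C(\Delta+t^N).\tag{3.10}$$

*Step 5: conclusion.* Multiply $w_x$ by a smooth cutoff that equals one on $B(0,R)$ and vanishes outside $B(0,2R)$. The product $\tilde w_x$ and its derivatives are $O(\sqrt t)$, and $\int(w_x-\tilde w_x)^2d\lambda=O(t^N)$. For small $t$, the functions

$$k_x=1+\tilde w_x-\int\tilde w_x\,d\lambda$$

are nonnegative and have the required marginals and derivative bounds. Furthermore,

$$J(\nu')\le E\int\Big(\frac{\gamma*(k_\xi\lambda)}{p_\lambda}-\pi_\xi\Big)^2\frac{p_\lambda}{\pi_\xi}\le(c\alpha^2+Ct)\mathcal E+C(\Delta+t^N).$$

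Here we used the tail estimate outside $B(0,R)$. Inside we used (3.9), (3.10) and Jensen's inequality for the cutoff error. Insert (3.6), choose $b$ large in terms of $N$, and then choose $t_0$ small. The coefficient of $J$ becomes at most $1/2$. □

We now average the minorants $f_x$ with these weights. For $z$ in the support of $\nu\in\mathcal N$, let

$$\Omega(z):=e^{|z|}\,\nu(B(z,1))^{-1/2}.$$

A cube of diameter one containing $z$ has mass at most $Ce^{-5|z|}$. Summing over such cubes gives

$$\int(1+|z|^2)\,\Omega(z)\,\nu(dz)\le C.\tag{3.11}$$

For a point $o\in\mathbb R^d$ define the seminorm

$$\|f\|_o:=\sup\{|\nabla^jf(z+x)|/\Omega(z):\ 0\le j\le m+1,\ z\in\operatorname{supp}\nu,\ |x-o|\le5\}.$$

**Lemma 3.5** *Let $N\ge m+1$, and let $g$ dominate $v$, with minorants $f_x$ as in Lemma 3.3. For every configuration of size $t\le t_0$ with $|\xi-o|\le1$ there is a smooth $G\le g$ with $\|G-v(o)\|_o\le C$ and*

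$$\int G\,d\lambda\ge Ev(\xi)-E\Phi(\nu_\xi)-C(\Delta+t^N)+C^{-1}\Gamma^{16},\qquad \Gamma:=E\|f_\xi-G\|_o.$$

**Proof.** Assume $o=0$, and put $G_0=E[k_\xi f_\xi]\le g$. By (3.2),

$$\int G_0\,d\lambda=Ev(\xi)-E\Phi(\nu'_\xi)+EH(p_{\nu'_\xi}|p_\xi).$$

Let $\tau_x=\int|p_x(y-x)-\pi_x(y)p_\lambda(y)|\,dy$. Pinsker's inequality gives $(E\tau_\xi)^2\le4(J(\nu')+EH(p_{\nu'_\xi}|p_\xi))$. Hence, by (3.5) and Lemma 3.4,

$$\int G_0\,d\lambda\ge Ev(\xi)-E\Phi(\nu_\xi)-C(\Delta+t^N)+\tfrac14(E\tau_\xi)^2.\tag{3.12}$$

Let $l_x(y)=\log[p_x(y-x)/(\pi_x(y)p_\lambda(y))]$. The logarithm of $q(y-EZ-x)/q(y-x)$ is affine in $y-x$. We can therefore write

$$f_x=f_*+c_x-\gamma*l_x,$$

where $f_*$ does not depend on $x$ and the constants $c_x$ satisfy $Ec_\xi=0$.

We have $|l_x(y)|\le C(1+|y|^2)$ and $\int\min(1,|l_x|)\,\pi_xp_\lambda\le2\tau_x$. For every $z$,

$$\pi_x(y)p_\lambda(y)\ge C^{-1}\nu(B(z,1))\,e^{-|y|-|y-z|^2}.$$

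For $z\in\operatorname{supp}\nu$, $|x'|\le5$ and $j\le m+1$, Hölder's inequality with exponents $8$ and $8/7$ now gives

$$|\nabla^j\gamma*l_x(z+x')|\le C\int\min(1,|l_x|)(1+|y|^2)e^{-|y-z|^2/4}dy\le C\tau_x^{1/8}\,\Omega(z).$$

Thus $\Gamma_1:=E\|\gamma*l_\xi\|_o\le C(E\tau_\xi)^{1/8}$.

It remains to account for $\Gamma_2:=E|c_\xi|$. Put

$$G_1=E\big[\big(1+\tfrac12(\operatorname{sgn}c_\xi-E\operatorname{sgn}c_\xi)\big)f_\xi\big]\le g.$$

Both $G_0$ and $G_1$ satisfy $\|G-v(o)\|_o\le C$, $\Gamma\le C$ and $\Gamma\le C(\Gamma_1+\Gamma_2)$. From $\int k_x\,d\lambda=1$ and (3.11),

$$\int G_1\,d\lambda-\int G_0\,d\lambda\ge\tfrac12\Gamma_2-C_2\Gamma_1$$

for a constant $C_2$. If $\Gamma_2\le4C_2\Gamma_1$, take $G=G_0$. The last term of (3.12) is then at least $C^{-1}\Gamma^{16}$. Otherwise take $G=G_1$, which gains $\Gamma_2/4\ge C^{-1}\Gamma^{16}$ over $G_0$. □

## 4 Main results.

The first theorem says that domination survives one transition. The loss is linear in the error, and the coefficient of $\Phi$ remains one. This is what allows the estimate to be iterated. Fix

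$$N_0=16(m+1)+45d,\qquad N=N_0+3d,$$

and choose $b$, $M$ and $t_0$ as in Section 3. All constants now depend only on $d$ and $m$.

**Theorem 4.1** *Let $g$ dominate $v$, and let $\nu\in\mathcal N$ and $\omega>0$. Let $P_*$ and $P_z,Q_z$, $z\in\operatorname{supp}\nu$, be probability measures with finite first moments. Assume that for each $z$*

*(i) there are $\xi\sim P_*$ and $\xi+D\sim P_z$ with $|ED|\le\omega|z|$ and $E|D|^2\le\omega|z|^2$;*

*(ii) $d_{m,1}(P_z,Q_z)\le\omega$.*

*Then*

$$\int v\,dP_*\le\iint g(z+x)\,Q_z(dx)\,\nu(dz)+\Phi(\nu)+C\omega.$$

**Proof.** *Step 1: reductions.* Draw $Z\sim\nu$, and then draw $(\xi,D)$ according to (i). Then $\xi$ is independent of $Z$. Round $\xi$ to a lattice with error at most $\omega$, and replace $D$ by $D1_{\{|D|\le1\}}$. This changes $Ev(\xi)$ by at most $\omega$. With $P_z$ now denoting the new conditional law of $\xi+D$,

$$d_{m,1}(P_z,Q_z)+|E[D\mid Z=z]|+E[|D|^2\mid Z=z]\le C\omega(1+|z|^2).\tag{4.1}$$

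Define $\nu_x$ and $\Delta$ as in Section 3. Convexity gives $\Delta\le E|D|^2/2\le C\omega$. By (3.2) and Taylor's formula,

$$E\Phi(\nu_\xi)-\Phi(\nu)=\Delta+E\big[\psi[p_\nu](Z+D)-\psi[p_\nu](Z)\big]\le C\omega.\tag{4.2}$$

*Step 2: local errors.* Take a smooth $\theta\ge0$, supported in $[-1,1]^d$, whose integer translates sum to one. Put $t_j=2^{-j}t_0$ and

$$\theta_{j,i}(x)=\theta(2\sqrt d\,x/t_j-i),\qquad j\ge0,\ i\in\mathbb Z^d.$$

A support at level $j$ has diameter at most $t_j$ and meets at most $7^d$ supports at level $j+1$. Denote the functions of level zero by $\varphi_o$, indexed by their centers $o$.

Let $d_o(z)$ be the supremum of $|\int\varphi_of\,d(P_z-Q_z)|$ over smooth $f$ whose derivatives of order $0,\dots,m$ are bounded by one on $\operatorname{supp}\varphi_o$. Bounded overlap and a choice of signs give $\sum_od_o(z)\le Cd_{m,1}(P_z,Q_z)$. Set

$$\omega'_o=\omega E\varphi_o(\xi)+E\big[\Omega(Z)\big(d_o(Z)+\varphi_o(\xi+D)|D|^2\big)\big],\qquad \omega_o=\sum_{|o'-o|\le3}\omega'_{o'}.$$

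By (3.11) and (4.1), $\sum_o\omega_o\le C\omega$.

*Step 3: a partition adapted to the law of $\xi$.* We grow a tree from each root $o$, using the masses $\mu_j=\omega_o2^{jN_0}$. A root with $E\varphi_o(\xi)=0$ has no children.

Otherwise, suppose that a node $I$ of level $j-1$ and its function $\varphi_I$ have been constructed. Let $M_i=E(\varphi_I\theta_{j,i})(\xi)$. For each $i$ with $M_i\ge2\mu_j$, give $I$ a child with the function

$$(1-\mu_j/M_i)\,\varphi_I\theta_{j,i}.$$

Each node has at most $7^d$ children. The depths of the trees are uniformly bounded, because $\omega_o\ge\omega E\varphi_o(\xi)$. By the product rule, a node of level $j$ satisfies

$$|\nabla^k\varphi_I|\le C2^{jk},\qquad 0\le k\le m+1.\tag{4.3}$$

Let $\chi_I$ be $\varphi_I$ minus the sum of the functions of its children, and let $m_I=E\chi_I(\xi)$. The $\chi_I$ form a partition of unity. In the notation of the construction,

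$$\chi_I=\sum_i\kappa_i\,\varphi_I\theta_{j,i},\qquad \kappa_i=\begin{cases}\mu_j/M_i,&M_i\ge2\mu_j,\\ 1,&\text{otherwise.}\end{cases}$$

Consequently a node of level $j$ satisfies

$$m_I\le C\omega_o2^{jN_0}.\tag{4.4}$$

If $I$ has level $j\ge1$ and parent $I^-$, then

$$\min(\chi_I,\chi_{I^-})\ge\frac{\mu_j}{E\varphi_I(\xi)}\,\varphi_I.\tag{4.5}$$

For $\chi_{I^-}$, the right side is exactly the summand belonging to $I$. For $\chi_I$, note that $E\varphi_I(\xi)\ge\mu_j$ and that each coefficient $\kappa_i$ is at least $\min\{1,\mu_{j+1}/E\varphi_I(\xi)\}$.

*Step 4: local minorants.* If $m_I>0$, reweight the law of $(Z,\xi,D)$ by $\chi_I(\xi)/m_I$. This is a configuration of size $t_j$, where $j=j(I)$ is the level of $I$. The measures $\nu$ and $\nu_x$ are unchanged. Let $G_I$ and $\Gamma_I$ be given by Lemma 3.5, always using the same family $(f_x)$ and the root $o$ of $I$. Only a root can have mass zero. In that case put $G_o=f_o$ and $\Gamma_o=0$.

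Define

$$F(x,y)=\sum_I\chi_I(x)G_I(y)=\sum_o\varphi_o(x)G_o(y)+\sum_{j(I)\ge1}\varphi_I(x)\,(G_I-G_{I^-})(y).\tag{4.6}$$

Then $F(x,y)\le g(y)$ for all $x$ and $y$. Summing the inequalities of Lemma 3.5 and using (4.2),

$$EF(\xi,Z+\xi+D)\ge Ev(\xi)-\Phi(\nu)-C\omega+C_3^{-1}\sum_Im_I\Gamma_I^{16}\tag{4.7}$$

for a constant $C_3$. Here the errors $t_j^N$ were summed by (4.4):

$$\sum_Im_It_{j(I)}^N\le C\sum_o\omega_o\sum_j7^{dj}2^{-3dj}\le C\omega.$$

Put

$$B_o=1+\sum_I2^{j(I)(m+1)}\|G_I-G_{I^-}\|_o,$$

where the sum runs over the descendants of $o$. These numbers are uniformly bounded for fixed $\omega$, which justifies the interchanges of sums and integrals below.

Insert $f_\xi$ between $G_I$ and $G_{I^-}$, and integrate using (4.5). This gives

$$\mu_{j(I)}\|G_I-G_{I^-}\|_o\le m_I\Gamma_I+m_{I^-}\Gamma_{I^-}.$$

Hence

$$\sum_o\omega_oB_o\le C\omega+C\sum_I2^{-j(I)(N_0-m-1)}m_I\Gamma_I.\tag{4.8}$$

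*Step 5: a smooth test function below $g$.* Let $B_o^*(z)=C\,\Omega(z)\max_{|o'-o|\le3}B_{o'}$. By (4.3) and (4.6), if this $C$ is large enough, all derivatives of order $0,\dots,m+1$ of

$$(x,x')\mapsto F(x,z+x')-v(o)$$

are bounded by $B_o^*(z)$ for $x,x'\in B(o,2)$. Write $\nabla_1$ for the gradient in the first argument, and set

$$F_{o,z}(x)=F(x,z+x)+\frac{|\nabla_1F(x,z+x)|^2}{2B_o^*(z)},\qquad F_z=\sum_o\varphi_oF_{o,z}.$$

For $x\in\operatorname{supp}\varphi_o$ and $|x'-x|\le1$, Taylor's formula gives

$$F(x',z+x)-B_o^*(z)|x'-x|^2\le F_{o,z}(x)\le F\Big(x+\frac{\nabla_1F(x,z+x)}{B_o^*(z)},\,z+x\Big)\le g(z+x).\tag{4.9}$$

On $\operatorname{supp}\varphi_o$, the derivatives of $F_{o,z}-v(o)$ of order $0,\dots,m$ are at most $CB_o^*(z)$. Since $v$ is $1$-Lipschitz, $\sum_ov(o)\varphi_o$ belongs to $C\,\mathfrak V_{m,1}$. Therefore

$$\Big|\int F_z\,d(P_z-Q_z)\Big|\le Cd_{m,1}(P_z,Q_z)+C\sum_oB_o^*(z)\,d_o(z).$$

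Combine this with (4.9) for $x=\xi+D$ and $x'=\xi$. By the definition of $\omega_o$,

$$\iint g(z+x)\,Q_z(dx)\,\nu(dz)\ge EF(\xi,Z+\xi+D)-C\omega-C\sum_o\omega_oB_o.\tag{4.10}$$

*Step 6: absorption.* Young's inequality, (4.4) and the choice of $N_0$ give, for a node of level $j$,

$$C2^{-j(N_0-m-1)}m_I\Gamma_I\le C_3^{-1}m_I\Gamma_I^{16}+C'm_I2^{-\frac{16}{15}j(N_0-m-1)}\le C_3^{-1}m_I\Gamma_I^{16}+C''\omega_o2^{-3dj}.$$

The last terms sum to at most $C\omega$. Thus the positive sum in (4.7) absorbs the contribution of (4.8) to (4.10), and the assertion follows. □

We can now prove the comparison theorem. Apart from Definition 2.1, it assumes nothing about MDP(Q).

**Theorem 4.2** *Let MDP(P) be $(K,L,\kappa)$-regular up to stage $n$, and let MDP(Q) be any second model. For $m\ge1$ and $\varepsilon>0$ put*

$$\delta:=\sup_{s,a}d_{m,\varepsilon}(P_{s,a},Q_{s,a}),\qquad \bar K:=K+\sigma_n(L+K\kappa).$$

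*There is a constant $C$, depending only on $d$ and $m$, such that for all $s$*

$$|V_n^P(s)-V_n^Q(s)|\le\sigma_n\eta+C\,(\bar K\varepsilon+\sigma_nK\delta).\tag{4.11}$$

**Proof.** Measure states in units of $\varepsilon$ and rewards in units of $K\varepsilon$. Denote the rescaled value functions of the two models by $v_k$ and $u_k$, and keep the other notation. Let $\eta'=\eta/(K\varepsilon)$, and take any $\omega>\kappa+\delta/\varepsilon+L/K$.

In these units $\|v_k\|_L\le1$, $\|r_P(\cdot,a)\|_L\le\omega$ and $d_{m,1}(P_{s,a},Q_{s,a})\le\omega$. Condition (R3) holds with $\omega$ in place of $\kappa$. It suffices to prove

$$|u_n-v_n|\le C+\sigma_n(\eta'+C\omega).$$

*Lower bound.* We claim that $u_k+c_k$ dominates $v_k$, where

$$c_0=\sup_{\nu\in\mathcal N}\int|z|\,d\nu,\qquad c_{k+1}=\beta c_k+\eta'+C\omega.$$

For $k=0$ this follows from $u_0=v_0$ and Lipschitz continuity. Suppose that it holds for $k$, and fix $s$, $a$ and $\nu\in\mathcal N$. Apply Theorem 4.1 to $v_k(s+\cdot)$ and $u_k(s+\cdot)+c_k$, with

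$$P_*=P_{s,a},\qquad P_z=P_{s+z,a},\qquad Q_z=Q_{s+z,a}.$$

We also have $r_P(s,a)\le\int r_Q(s+z,a)\,\nu(dz)+\eta'+C\omega$. Since $\beta\le1$ and $\Phi\ge0$, the value iteration for MDP(Q) gives

$$r_P(s,a)+\beta\int v_k(s+x)\,P_{s,a}(dx)\le\int u_{k+1}(s+z)\,\nu(dz)+c_{k+1}+\Phi(\nu).$$

Taking the supremum over $a$ proves the claim. The choice $\nu=\delta_0$ yields $u_n\ge v_n-c_n-\Phi(\delta_0)$, which is the required lower bound.

*Upper bound.* Here we follow the idea of Krylov (2000). Let

$$W_k(y)=\min_x\{v_k(x)+|y-x|^2\}.$$

This function is $1$-Lipschitz, $|W_k-v_k|\le1$, and every minimizer satisfies $|y-x|\le1$.

Fix $s$, $a$ and $|e|\le1$, and let $x$ attain $W_{k+1}(s-e)$. Then $|s-x|\le2$. Couple $\xi\sim P_{x,a}$ and $\xi+D\sim P_{s,a}$ as in (R3). We obtain

$$\begin{aligned}r_P(s,a)+\beta EW_k(s-e+\xi+D)&\le r_P(x,a)+2\omega+\beta E\big[v_k(x+\xi)+|s-e-x+D|^2\big]\\&\le W_{k+1}(s-e)+10\omega.\end{aligned}$$

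Average over $e$ with a fixed smooth density on the unit ball. The mollified functions $U_k$ belong to $C\,\mathfrak V_{m,1}$ and satisfy $|U_k-v_k|\le2$. We may therefore replace $P$ by $Q$:

$$r_Q(s,a)+\beta\int U_k(s+x)\,Q_{s,a}(dx)\le U_{k+1}(s)+\eta'+C\omega.$$

Induction gives $u_k\le U_k+2\beta^k+\sigma_k(\eta'+C\omega)$. □

**Corollary 4.3** *Under the same assumptions, with $\zeta:=\sup_{s,a}\zeta_m(P_{s,a},Q_{s,a})$,*

$$|V_n^P(s)-V_n^Q(s)|\le\sigma_n\eta+C\,\bar K^{\,1-1/m}\,(\sigma_nK\zeta)^{1/m}.\tag{4.12}$$

**Proof.** Use $\delta\le\varepsilon^{1-m}\zeta$ and take $\varepsilon^m=\sigma_nK\zeta/\bar K$. If $\zeta=0$, let $\varepsilon\downarrow0$. □

**Remarks:** 1. Letting $\varepsilon\downarrow0$ in (4.11) recovers (2.1) up to a constant factor in the transition term. When $\bar K$ is of order $K$, the transition term in (4.12) has order $K(\sigma_n\zeta)^{1/m}$. The estimates (2.1) and (3.1) give only $K\sigma_n\zeta^{1/m}$.

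2. By (2.1) and (3.1), inequality (4.11) with $\kappa=1$ holds even without (R3). The improvement occurs when $\kappa$ and $L/K$ are small.

3. Müller's theorem allows general state spaces and state-dependent action sets. Theorem 4.2 does not cover these, and we have not tried to make its constant small.

The following result shows that the order in (4.12) is exact, including its dependence on $\kappa$.

**Theorem 4.4** *Let $m,n\ge1$ and $\zeta>0$. In each of the following cases there are models with $\beta=1$, no running rewards and $\sup\zeta_m(P_{s,a},Q_{s,a})\le\zeta$ that have the stated properties.*

*a) $d=1$, $K=1$, $\kappa=0$, and $|V_n^P(0)-V_n^Q(0)|\ge\frac25(n\zeta)^{1/m}$.*

*b) For any $p\in[2/n,1]$: $d=2$, $K=\sqrt2$, $\kappa=2p$, and*

$$|V_n^P(0)-V_n^Q(0)|\ge\tfrac12(np)^{1-1/m}(n\zeta)^{1/m}.$$

*The difference can have either sign.*

**Proof.** One action suffices, so the sign can be reversed by negating $V_0$. For $\ell>0$ and $i=0,1$ put

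$$\lambda_i=2^{1-m}\sum_{k\equiv i\ (\mathrm{mod}\ 2)}\binom mk\delta_{k\ell},\qquad f(x)=\operatorname{dist}(x,2\ell\mathbb Z).$$

Integration against $\lambda_0-\lambda_1$ is $\pm2^{1-m}$ times an $m$th difference. Thus $\zeta_m(\lambda_0,\lambda_1)\le\ell^m$.

a) Use the increment laws $(1-1/n)\delta_0+\lambda_i/n$, with $i=0$ for $P$ and $i=1$ for $Q$. Take $V_0=f$ and $\ell^m=n\zeta$. Then $V_n^P(0)=0$. Under $Q$ the reward is $\ell$ exactly when the number of jumps is odd. Hence

$$V_n^Q(0)=\tfrac\ell2\big(1-(1-2/n)^n\big)\ge\tfrac25\ell.$$

b) From the state $(x,y)$, move the second coordinate to $y+pf(x)$. With probability $p$ redraw the first coordinate from $\lambda_i$, and otherwise leave it unchanged. Take $V_0(x,y)=y$ and $\ell^m=\zeta/p$. Using the same randomness from both starting states verifies (R3) with $\kappa=2p$. Moreover,

$$V_k^P(x,y)=y+(1-(1-p)^k)f(x),\qquad V_n^Q-V_n^P=p\ell\sum_{j<n}(1-(1-p)^j)\ge\ell(np-1).$$

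This is at least $\ell np/2$. □

## 5 Applications.

### A. Inventory Control with Setup Costs.

Consider the inventory model of Müller (1997, Section 5), with the ordered quantity $a\ge0$ as the action. A demand $X$, with law $P$ and finite mean, moves the stock from $s$ to $s+a-X$. The cost of the period is

$$c_0\,1_{\{a>0\}}+c_1(s+a-X)_++c_2(X-s-a)_+,$$

and $V_0=0$. Put $c_*=\max(c_1,c_2)$.

In the second model the demand has a law $Q^{s,a}$ that may depend arbitrarily on $s$ and $a$, subject to Definition 2.1. Such dependence arises when the next stock level is restricted to a fixed grid, or when demand reacts to the stock on display.

**Theorem 5.1** *If $\zeta_m(P,Q^{s,a})\le\zeta$ for all $s$ and $a$, then*

$$|V_n^P(s)-V_n^Q(s)|\le C(m)\,c_*\,\sigma_n^{1+1/m}\,\zeta^{1/m}.$$

**Proof.** Treat costs as negative rewards. The first model is regular with $\kappa=0$, $L=c_*$ and $K=c_*\sigma_n$. By (3.1), $\eta\le Cc_*\zeta^{1/m}$. Apply Corollary 4.3. □

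For example, divide the demand axis into cells of length at most $\ell$, which may depend on $s$ and $a$. On each cell replace $P$ by a measure with the same moments of order $0,\dots,m-1$. Gaussian quadrature does this with at most $\lceil m/2\rceil$ points per cell. Taylor's formula gives $\zeta\le2\ell^m/m!$. For $\beta=1$ the error is therefore $O(n^{1+1/m}\ell)$, whereas the Kantorovich estimate gives $O(n^2\ell)$.

### B. Optimal Stopping.

Let a random walk in $\mathbb R^d$ have an increment law $P$ with finite first moment. Each step costs $c$, stopping in state $s$ pays $V_0(s)$, and at most $n$ steps are allowed. We compare this problem with the same problem for a Markov chain whose increment law $Q_s$ has a finite first moment and depends measurably on $s$.

**Theorem 5.2** *If $V_0$ is Lipschitz continuous and $\zeta_m(P,Q_s)\le\zeta$ for all $s$, then*

$$|V_n^P(s)-V_n^Q(s)|\le C(d,m)\,\|V_0\|_L\,(n\zeta)^{1/m}.$$

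**Proof.** In either model the stopping values increase with the horizon. The value iteration is therefore unchanged if stopping is replaced by an action that leaves the state fixed at no cost. The resulting MDP(P) has $L=\kappa=0$ and $K=\|V_0\|_L$, and $\eta=0$. Corollary 4.3 applies. □

**Remark:** For search with recall, where the next state is $\max(s,X)$, the constant $\kappa$ is not small. Our theorem does not improve Müller's stop-loss estimate for that problem.
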